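# Determinants And The Depth Of Exact Multi-Layered Perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare hard-limiting perceptrons that solve a combinatorial optimization problem on all real instances with threshold circuits that solve it on rational instances written in binary. We consider problems whose costs and constraints are affine with short integer coefficients, and whose solution is determined by polynomially many hyperplanes. Every circuit for such a problem yields an exact perceptron, at the price of one parallel round of integer determinants, a constant number of further layers and polynomially many further nodes. Conversely, one such problem has circuits of constant depth and polynomial size, while every exact perceptron of polynomial size for it yields a determinant circuit of the same size and depth. Hence constant depth and polynomial size carry over from binary to real instances for all these problems if and only if the determinant is in non-uniform $\mathrm{TC}^0$.

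**Keywords:** Combinatorial Optimization, Determinants, Exact Network Configurations, Multi-Layered Perceptrons, Parallel Complexity, Threshold Circuits

## Introduction

A multi-layered perceptron with hard-limiting nodes looks at its real inputs only once. The first layer compares them with a fixed list of hyperplanes, and all later layers work on bits. Zwietering, Aarts and Wessels [14] asked which network configuration is needed to solve a given combinatorial optimization problem *exactly*, that is, on every real instance. They gave an enumerative design, usually of exponential size, and argued that small networks can be expected only for problems that parallelize well. Their argument leads from perceptrons to parallel algorithms. A design method needs the opposite direction.

There are two evident obstacles to a small and shallow exact perceptron.

1. Many hyperplanes may be needed to separate instances with different solutions.
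2. The problem may need large or deep circuits even when its instances are written in binary.

The aim of this paper is to determine what remains when both obstacles are absent.

The literature on exact perceptrons treats particular problems, such as sorting [15, 16], or general expressiveness. Khalife, Cheng and Basu [6] bound the size in terms of the number of polyhedral pieces. Kong, Chen, Langer and Schmidt-Hieber [9] study the bottleneck formed by the first layer.

The work closest to ours passes from binary to real inputs in other models. Frank and Tardos [3] replace a vector by a short integer vector on the same side of all hyperplanes with small coefficients. Fournier and Koiran [2], building on Meyer auf der Heide [11], prove transfer theorems for machines that add and compare reals. Recently Kolman, Koreček and Tiwary [8] turned polynomial-time optimization over integral polytopes into exact ReLU networks of polynomial size. They also describe concurrent work by Barez and by Black, Hertrich, Kober, Loho and Stargalla.

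There are two reasons why these results do not answer our question. They return to the real input repeatedly, which a hard-limiting perceptron cannot do. Moreover, their number of rounds can be linear in the dimension or larger, so they do not preserve depth.

We show that, for problems with short integer coefficients, the only remaining obstacle is the determinant. A single layer of comparisons, fixed in advance, gives enough information to find an equivalent rational instance by one round of determinants. Conversely, we construct a problem without obstacles 1 and 2 for which every exact perceptron of polynomial size computes determinants, whatever its real weights. It follows unconditionally that, with $N$ inputs and polynomial size, real instances cost at most $O(\log N)$ extra layers. A constant number of extra layers always suffices if and only if determinants have threshold circuits of constant depth and polynomial size. All results are non-uniform, as is natural for network configurations.

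Section 1 formalizes the two obstacles. Section 2 gives the design, and Section 3 the problem that needs the determinant. In Section 4 the two are combined. We end with some concluding remarks.

## 1 Real Instances And Binary Instances

We use the model of [14]. A node computes $\Theta(a\cdot x+a_0)$ with arbitrary real weights, where $\Theta(\lambda)=1$ for $\lambda\ge0$ and $\Theta(\lambda)=0$ otherwise. An $m$-layered perceptron ($m$-LP) has $m$ layers of nodes, including the output layer, and each layer reads only the preceding one.

On 0-1 inputs an $m$-LP is a layered threshold circuit. Its weights can then be replaced by integers of polynomial length [12]. So polynomial size and $O(\log^j N)$ layers give the non-uniform class $\mathrm{TC}^j$. Logarithms have base 2. Integers are written in two's complement, so that an integer is a linear function of its bits.

A combinatorial optimization problem has instances $x\in\mathbb R^N$, nonempty feasible sets $F(x)\subseteq\{0,1\}^K$, and costs $c(y;x)$ to be minimized. As in [14], ties are broken by a fixed preference order. This defines the *solution map* $f:\mathbb R^N\to\{0,1\}^K$. A perceptron is *exact* if it computes $f$.

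A finite set of affine hyperplanes partitions $\mathbb R^N$ into *cells*. Two points are in the same cell if each defining affine function has the same sign, in $\{-,0,+\}$, at both. The hyperplanes *determine* $f$ if $f$ is constant on every cell. We need three notions.

- The map $f$ has *height* at most $L$, an integer $L\ge1$, if it is determined by the set of all hyperplanes with integer coefficients of absolute value at most $2^L$.
- The *wall number* $w(f)$ is the least number of hyperplanes, with arbitrary real coefficients, that determine $f$.
- The *binary version* $f^{[b]}$ receives $b$-bit integers $\xi_1,\dots,\xi_{N+1}$ with $\xi_{N+1}>0$. It returns $f(\xi_1/\xi_{N+1},\dots,\xi_N/\xi_{N+1})$.

If the costs and constraints are affine in $x$, with integer coefficients of absolute value at most $2^{L-1}$, then the height is at most $L$.

The first lemma records the two obstacles. Its first part is the usual first-layer argument (compare [6, 9]).

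**Lemma 1** *If an $m$-LP with $s$ nodes computes $f$, then $w(f)\le s$, and for every $b$ an $m$-LP with $s$ nodes computes $f^{[b]}$.*

**Proof**
The hyperplanes of the first layer determine $f$. For the second part, replace each first-layer node $\Theta(a\cdot x+a_0)$ by $\Theta(\sum_{i\le N}a_i\xi_i+a_0\xi_{N+1})$. Its argument is linear in the bits of $\xi$. $\square$

**Example 1 (Linear 0-1 Problems)**
Let $F\subseteq\{0,1\}^N$ be fixed and $c(y;x)=x\cdot y$. The height is 1, and $w(f)$ is the number of edge directions of $\operatorname{conv}F$.

Indeed, a vertex is optimal if and only if no neighbor is better, so the hyperplanes orthogonal to the edges determine $f$. Conversely, the instances whose optimal face is a given edge form a nonempty relatively open subset of the hyperplane orthogonal to it. At none of them is $f$ locally constant, so this hyperplane belongs to every determining set.

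We can now pose our problem.

**Question 1** Suppose that $w(f)$ is small and that $f^{[b]}$ has a small $m$-LP for a sufficiently large $b$. How many layers does a small exact perceptron for $f$ need?

It is natural to put just the hyperplanes that define the problem into the first layer. The next example shows that this can be a very poor choice. It adapts the standard encoding of circuits by linear inequalities [4].

**Example 2 (One Redundant Node)**
Take a circuit with inputs $1,\dots,k$ and NOR gates $k+1,\dots,N$ in topological order, and let $\delta=2^{-N-1}$. Define $V\subseteq\mathbb R^N$ by two kinds of conditions. For an input $i$, require $|x_i|<\delta$ or $|x_i-1|<\delta$. For a gate $i$ with predecessors $j,l$, require

$$\max(0,1-x_j-x_l)-\delta<x_i<\min(1-x_j,1-x_l)+\delta .$$

By induction, on $V$ each $x_i$ is within $(2^i-1)\delta<1/2$ of the value of node $i$ on the rounded inputs. So the indicator $f$ of $V\cap\{x_N\ge1/2\}$ is determined by the at most $4N$ hyperplanes that define $V$.

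Suppose the first layer uses only these hyperplanes, and let $x$ be the vector of true node values. All gate inequalities hold strictly, so each first-layer output depends on at most one input bit. The remaining layers must evaluate the circuit, which was arbitrary. If we add the redundant node $\Theta(x_N-1/2)$, two layers suffice, because the output node only has to count the satisfied conditions.

Our design will therefore use redundant hyperplanes. We first show that irrational hyperplanes save little. Write $\hat x=(x,1)$.

**Lemma 2** *Let $f$ have height at most $L$, and put $n=N+1$. There is a set $A\subseteq\mathbb Z^n$ of at most $n(w(f)+1)$ vectors, including the unit vectors, with entries of $O(n^2(L+\log n))$ bits, such that*

$$\operatorname{sgn}(a\cdot\hat x)=\operatorname{sgn}(a\cdot\hat x')\ \text{ for all }a\in A\quad\Longrightarrow\quad f(x)=f(x').$$

**Proof**
Let $\mathcal G$ be the set of hyperplanes in the definition of height, and let $\mathcal H$ be a set of $w(f)$ hyperplanes that determine $f$. A *flat* is a nonempty intersection of members of $\mathcal G$; we include $\mathbb R^N$. For a flat $X$, the span of $\{\hat x: x\in X\}$ is the kernel of an integer matrix with entries bounded by $2^L$. By Cramer's rule it is spanned by integer vectors with entries bounded by $\Delta=n!\,2^{nL}$.

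For $H\in\mathcal H$, let $V_H$ be the span of all $\hat x$ with $x$ in a flat contained in $H$. Note that $\hat x\in V_H$ implies $x\in H$. By Cramer's rule again, $V_H^\perp$ has an integer basis with entries bounded by $n!\,\Delta^n$. Let $A$ consist of these bases and the unit vectors.

Suppose $x$ and $x'$ have the same signs on $A$, but $f(x)\ne f(x')$. On the segment between them the signs are constant, while $f$ is a nonconstant step function. Hence there are a point $z$ and a direction $v$ such that, for all small $\delta>0$, both $z$ and $z+\delta v$ lie on the segment and $f(z+\delta v)\ne f(z)$.

The $\mathcal G$-cell of $z$ is relatively open in a flat $X$. Choose $z^*$ in this cell, outside every $H\in\mathcal H$ that does not contain $X$. For small $\delta>0$ the points $z+\delta v$ and $z^*+\delta v$ lie in the same $\mathcal G$-cell. Therefore $f(z^*+\delta v)\ne f(z^*)$ for all small $\delta>0$.

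So some $H\in\mathcal H$ contains $z^*$ and is not parallel to $v$. By the choice of $z^*$ we have $X\subseteq H$. Thus $(z,1)\in V_H$ and $(z+\delta v,1)\notin V_H$. A vector of $A$ then vanishes at the first point and not at the second, a contradiction. $\square$

We write $\mathrm{DET}_{n,b}$ for the problem of computing the determinant of an $n\times n$ matrix of $b$-bit integers. We use two known results.

**Fact A** (see [5]). Comparison, division, iterated addition and iterated multiplication of binary integers have threshold circuits of constant depth and polynomial size.

**Fact B** (Mahajan and Vinay [10]). For every $n$ there is an acyclic digraph with $O(n^3)$ vertices, a source and a sink, in which all paths have $O(n)$ arcs. Each arc is labeled by $\pm1$ or by an entry of a variable $n\times n$ matrix. The determinant is the sum, over all paths from the source to the sink, of the product of the labels.

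## 2 Rounding And The Design Of Exact Multi-Layered Perceptrons

In this section we construct a perceptron that replaces a real vector by a short integer vector with the same signs on a given list of linear forms. Rounding the coordinates does not work, since the forms may be zero or arbitrarily small. Finding a point from the signs alone is a linear programming problem.

Instead, the first layer also measures the ratios between the forms, with low relative precision. This turns the inequalities into a least squares problem. Scaling by reciprocal slacks and cutting at large gaps are familiar from interior point methods, in particular that of Vavasis and Ye [13]. Here they are used once, without iteration.

**Theorem 1** *There is a constant $C$ with the following property. Let $n\ge2$ and $L\ge1$. Let $a_1,\dots,a_h\in\mathbb Z^n$ be distinct vectors that span $\mathbb R^n$, with entries bounded by $2^L$, and let $b\ge Cn^4(L+\log n)$. Suppose an $m'$-LP with $s'$ nodes computes $\mathrm{DET}_{n,b}$.*

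*Then a perceptron with $m'+O(1)$ layers and $(n+1)^2s'+(hb)^{O(1)}$ nodes maps every $x\in\mathbb R^n$ to a vector $\xi$ of $b$-bit integers with*

$$\operatorname{sgn}(a_j\cdot\xi)=\operatorname{sgn}(a_j\cdot x),\qquad j=1,\dots,h.$$

**Proof**
Put $\Delta=n!\,2^{nL}$. Choose powers of two $P$ and $\Gamma$ with

$$2\sqrt h<P\le4\sqrt h,\qquad n\Delta P\le\Gamma<2n\Delta P .$$

Let $W=\Gamma^{2n}$, $R=\Gamma W$ and

$$Q=\{k2^e : k,e\in\mathbb Z,\ P\le k<2P,\ 0\le e\le\log W\}.$$

These quantities do not depend on $x$. For a given $x$, write $v_j=a_j\cdot x$ and $J=\{j:v_j\ne0\}$.

*(i) Blocks.* List the distinct numbers $|v_j|$, $j\in J$, in decreasing order. Cut the list wherever the ratio of two consecutive numbers exceeds $\Gamma$, and number the resulting blocks $0,1,\dots$ from the top. Let $\kappa(j)$ be the block of $|v_j|$, and let $\mu_\kappa$ be the largest number in block $\kappa$. We claim that

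$$\kappa(j)<n,\qquad |v_j|\ge\mu_{\kappa(j)}/W\qquad(j\in J).\tag{1}$$

Go through all $a_j$ in nondecreasing order of $|v_j|$, and keep each vector that is not in the span of its predecessors. This gives a basis $(a_i)_{i\in I}$, which is used only in the analysis. By construction and Cramer's rule,

$$a_j=\sum_{i\in I}\gamma_{ji}a_i,\qquad|\gamma_{ji}|\le\Delta,\qquad\gamma_{ji}=0\ \text{ if }|v_i|>|v_j|.\tag{2}$$

For $j\in J$, take the $i$ with $\gamma_{ji}\neq0$ for which $|v_i|$ is largest. Then $|v_i|\le|v_j|\le n\Delta|v_i|\le\Gamma|v_i|$. So every block contains some $|v_i|$ with $i\in I$, and there are at most $n$ blocks.

Moreover, the interval between the smallest and the largest number of a block is covered by the intervals $[\,|v_i|/\Gamma,\ \Gamma|v_i|\,]$ with $i\in I\cap J$. The ratio of its endpoints is therefore at most $\Gamma^{2n}$. This proves (1).

*(ii) Integer weights.* For $j\in J$, let $q_j$ be the largest $q\in Q$ with $q|v_j|\le P\mu_{\kappa(j)}$. By (1), the number $P\mu_{\kappa(j)}/|v_j|$ lies in $[P,PW]$. So $q_j$ exists and approximates this number from below with relative error less than $1/P$. Define

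$$\omega_j=\operatorname{sgn}(v_j)\,q_jR^{\kappa(j)},\qquad\theta_\kappa=\frac1{P\mu_\kappa R^\kappa}.$$

Then $\omega_j$ is a nonzero integer with the sign of $v_j$, and

$$1-1/P<\omega_j\theta_{\kappa(j)}v_j\le1.\tag{3}$$

*(iii) A point with small residual.* Let

$$\Phi(z)=\sum_{j\in J}(\omega_j\,a_j\cdot z-1)^2 .$$

We show that some $x'\in\mathbb R^n$ satisfies

$$\Phi(x')<1,\qquad a_j\cdot x'=0\quad(j\notin J).\tag{4}$$

Define $x'$ by $a_i\cdot x'=\theta_{\kappa(i)}v_i$ for $i\in I\cap J$, and $a_i\cdot x'=0$ for $i\in I\setminus J$. The equations in (4) follow from (2). For $j\in J$ and $\kappa=\kappa(j)$, (2) gives

$$a_j\cdot x'-\theta_\kappa v_j=\sum_{i\in I\cap J,\ \kappa(i)>\kappa}\gamma_{ji}\,(\theta_{\kappa(i)}-\theta_\kappa)\,v_i .$$

For every $i$ in this sum, the gap between the blocks gives $\theta_\kappa|v_i|\le\theta_\kappa|v_j|/\Gamma$. Also, by (1),

$$\theta_{\kappa(i)}|v_i|\le\frac1{PR^{\kappa+1}}=\frac{\theta_\kappa\mu_\kappa}{\Gamma W}\le\frac{\theta_\kappa|v_j|}{\Gamma}.$$

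Two positive numbers differ by at most the larger one. Hence

$$|a_j\cdot x'-\theta_\kappa v_j|\le\frac{n\Delta}{\Gamma}\,\theta_\kappa|v_j|\le\frac{\theta_\kappa|v_j|}{P}.$$

With (3) we obtain $|\omega_j\,a_j\cdot x'-1|\le2/P$. So $\Phi(x')\le4h/P^2<1$.

*(iv) Least squares by determinants.* Put

$$H(\tau)=\sum_{j\in J}\omega_j^2a_ja_j^T+\tau\sum_{j\notin J}a_ja_j^T,\qquad g=\sum_{j\in J}\omega_ja_j .$$

For $\tau>0$ the matrix $H(\tau)$ is positive definite. The vector $z(\tau)=H(\tau)^{-1}g$ minimizes $\Phi(z)+\tau\sum_{j\notin J}(a_j\cdot z)^2$. By (4), the minimum is at most $\Phi(x')<1$.

For $\tau\ge1$ this gives $|a_j\cdot z(\tau)|<2$ for all $j$, so $z(\tau)$ is bounded. Since it is a rational function of $\tau$, it has a limit $z^*$ as $\tau\to\infty$. The limit satisfies $a_j\cdot z^*=0$ for $j\notin J$, and $\Phi(z^*)\le\Phi(x')<1$. The latter forces $\omega_j\,a_j\cdot z^*>0$ for all $j\in J$. Thus $z^*$ has the required signs.

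Let $p_0(\tau)=\det H(\tau)$, and let $p_i(\tau)$ be the same determinant with column $i$ replaced by $g$. Then $z_i(\tau)=p_i(\tau)/p_0(\tau)$. Let $d\le n$ be the degree of $p_0$. Its leading coefficient is positive, and boundedness gives $\deg p_i\le d$.

For a polynomial $p$ of degree at most $k$, the difference

$$D_kp=\sum_{\tau=0}^k(-1)^{k-\tau}\binom k\tau p(\tau)$$

is $k!$ times the coefficient of $\tau^k$. Consequently $d$ is the largest $k\le n$ with $D_kp_0\ne0$, and

$$\xi=(D_dp_1,\dots,D_dp_n)\tag{5}$$

is an integer vector and a positive multiple of $z^*$. It is obtained from the $(n+1)^2$ determinants $p_i(\tau)$ with $i,\tau\in\{0,\dots,n\}$.

*(v) The network.* Put $\ell=L+\log n$. Since $h\le(2^{L+1}+1)^n$, we have $\log\Gamma=O(n\ell)$ and $\log R=O(n^2\ell)$. By (1), the weights $\omega_j$ and the entries of the determinants have $O(n^3\ell)$ bits. So the entries of $\xi$ have $O(n^4\ell)$ bits. This fixes $C$.

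The first layer finds the signs of the linear forms

$$v_j,\qquad Pv_i-qv_j,\qquad Pv_i+qv_j\qquad(i,j\le h,\ q\in Q),$$

using two nodes per form. This takes $O(h^{5/2}n^2\ell)$ nodes. The product of the last two signs is the sign of $P|v_i|-q|v_j|$. Since $P$ and $P\Gamma$ belong to $Q$, we know in particular how $|v_i|$ compares with $|v_j|$ and with $\Gamma|v_j|$.

Call $j\in J$ a *leader* if no $i$ has $|v_j|<|v_i|\le\Gamma|v_j|$ and no $i<j$ has $|v_i|=|v_j|$. Each block $\kappa$ has exactly one leader $i$, and $|v_i|=\mu_\kappa$. The number of leaders $i$ with $|v_i|\ge|v_j|$ is $\kappa(j)+1$. The value $q_j$ is read off from the comparisons of $j$ with the leader of its block.

By Fact A, a constant number of layers with $(hb)^{O(1)}$ nodes therefore computes all $\omega_j$ and all matrices in step (iv). Next come $(n+1)^2$ parallel copies of the determinant network. A constant number of further layers evaluates (5). $\square$

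The design of an exact perceptron now consists of putting this network in front of a circuit.

**Theorem 2** *There is a constant $C'$ with the following property. Let $f:\mathbb R^N\to\{0,1\}^K$ have height at most $L$, put $n=N+1$, and let $b\ge C'n^6(L+\log n)$. Suppose an $m$-LP with $s$ nodes computes $f^{[b]}$, and an $m'$-LP with $s'$ nodes computes $\mathrm{DET}_{n,b}$. Then $f$ has an exact perceptron with*

$$m+m'+O(1)\ \text{ layers and }\ s+(n+1)^2s'+\big((w(f)+1)\,b\big)^{O(1)}\ \text{ nodes.}$$

**Proof**
Apply Theorem 1 to the set $A$ of Lemma 2 and the input $\hat x$. The constant last coordinate is absorbed in the biases. Since $A$ contains the last unit vector, the output has $\xi_n>0$. By Lemma 2,

$$f(x)=f(\xi_1/\xi_n,\dots,\xi_N/\xi_n)=f^{[b]}(\xi).\qquad\square$$

## 3 A Combinatorial Optimization Problem That Needs The Determinant

We now show that the determinant cannot be removed from Theorem 2. We use instances that contain a matrix together with the computation of its determinant, hidden under an additive mask. Linear equations certify that the computation is correct.

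A circuit can remove the mask with one multiplication. The first layer of a perceptron is fixed before the mask is chosen, and we prove that it learns nothing useful. The plan of simulating a restricted reader of a proof is borrowed from zero-knowledge proofs [7].

Fix $n,b\ge2$. Let $u\in\{0,1\}^k$, with $k=n^2b$, be the bits of an $n\times n$ matrix, and write $\det(u)$ for its determinant.

**Lemma 3** *There is a lower triangular integer matrix $M(u)$ of order $p=k^{O(1)}$, with unit diagonal and entries bounded by $2^b$, that has the following properties.*

*(i) Each row is an affine function of at most one bit of $u$.*

*(ii) The solution $v(u)$ of $M(u)v=e_1$ satisfies $v_p(u)=\det(u)$ and $\|v(u)\|_1\le U$, where $U=(1+2^b)^p$.*

**Proof**
Take the digraph of Fact B. Replace each arc labeled by an entry $\sum_l\pm2^lu_l$ by $b$ paths of two arcs, labeled $u_l$ and $\pm2^l$. Now the arcs entering any vertex involve at most one bit. Order the vertices topologically, with the source first and the sink last.

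Let $M(u)$ be the identity minus the transposed matrix of arc labels. Then $v_i(u)$ is the total weight of the paths from the source to $i$. The norm bound follows from $v_1=1$ and $|v_i|\le2^b\sum_{j<i}|v_j|$ for $i>1$. $\square$

The next lemma says that a fixed linear form can cancel the mask often for essentially one value $\lambda^*$ only. Its counting step is the standard bound for uniquely decodable code pairs, which is applied to subset sums in [1].

**Lemma 4** *Let $B\ge1$, let $\beta_0,\dots,\beta_{B-1}\in\mathbb R$, and put $\varphi_\lambda(r)=\sum_{l=0}^{B-1}r_l(2^l\lambda+\beta_l)$. Every finite nonempty set $\Lambda\subseteq\mathbb R$ contains a number $\lambda^*$ with the following property. For all $\lambda\in\Lambda$ and $\gamma\in\mathbb R$, at most $3^{B/2}$ vectors $r\in\{0,1\}^B$ satisfy*

$$|\varphi_\lambda(r)+\gamma|<|\lambda-\lambda^*|/4.\tag{6}$$

**Proof**
Let $\delta(\lambda)$ be the least diameter of $\varphi_\lambda(S)$ over all $S\subseteq\{0,1\}^B$ with $|S|>3^{B/2}$. Take sets $S$ and $S'$ that attain $\delta(\lambda)$ and $\delta(\lambda')$.

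Since $|S||S'|>3^B$, two different pairs in $S\times S'$ have the same sum in $\{0,1,2\}^B$. So some nonzero $d\in\{-1,0,1\}^B$ is a difference of two elements of $S$ and also of two elements of $S'$. As $\sum_l2^ld_l$ is a nonzero integer,

$$|\lambda-\lambda'|\le|\varphi_\lambda(d)-\varphi_{\lambda'}(d)|\le\delta(\lambda)+\delta(\lambda').$$

Let $\lambda^*$ minimize $\delta$ on $\Lambda$. Then $|\lambda-\lambda^*|\le2\delta(\lambda)$ for all $\lambda\in\Lambda$. If (6) has solutions, their image under $\varphi_\lambda$ has diameter less than $|\lambda-\lambda^*|/2\le\delta(\lambda)$. So there are at most $3^{B/2}$ of them. $\square$

**Theorem 3** *For all $n,b\ge2$ and $k=n^2b$, there is a combinatorial optimization problem with a fixed feasible set and affine costs, with $k\le N\le k^{O(1)}$ and $K\le k^{O(1)}$, whose solution map $f$ has the following properties.*

*(i) The height is at most $N$, and $w(f)\le3N$.*

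*(ii) For every $b'$, a perceptron with $O(1)$ layers and $(Nb')^{O(1)}$ nodes computes $f^{[b']}$.*

*(iii) If an $m$-LP with $s\le2^k$ nodes computes $f$, then an $m$-LP with at most $s$ nodes computes $\mathrm{DET}_{n,b}$.*

**Proof**
Put $B=10k$. An instance is a vector

$$x=(u,r,t,z,q_0,\dots,q_{B-1}),\qquad u\in\mathbb R^k,\quad r\in\mathbb R^B,\quad t,z,q_l\in\mathbb R^p .$$

Call it *valid* if $u$ and $r$ are 0-1 vectors and

$$q_l=r_lM(u)t\quad(0\le l<B),\qquad M(u)z=e_1+\sum_l2^lq_l.\tag{7}$$

For given 0-1 vectors $u,r$ and any $t$ there is exactly one valid instance $x(u,r,t)$. It has

$$z=v(u)+\rho t,\qquad\rho=\sum_l2^lr_l.\tag{8}$$

Let $f_0(x)$ be the binary representation of $\det(u)$ if $x$ is valid, and zero otherwise.

Two hyperplanes per coordinate test whether $u$ and $r$ are 0-1 vectors, and reveal their values. By Lemma 3(i), each coordinate of an equation for $q_l$ takes one of at most three forms. Each coordinate of the equation for $z$ takes one of at most two forms. So $f_0$ is determined by at most $3N$ affine functions, with integer coefficients bounded by $2^N$.

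Let $\ell_1,\ell_2,\dots$ be these functions and their negatives, and put $\sigma_j(x)=\Theta(\ell_j(x))$. Our optimization problem is

$$F=\{(\sigma(x'),f_0(x')):x'\in\mathbb R^N\},\qquad c((\sigma,y);x)=-\sum_j\sigma_j\ell_j(x),$$

with the lexicographically largest optimum preferred. Among all 0-1 vectors $\sigma$, the vector $\sigma(x)$ is the coordinatewise largest minimizer of the cost. It also determines $f_0(x)$. Hence $f(x)=(\sigma(x),f_0(x))$, which gives (i).

For (ii), one layer computes $\sigma(x)$ as in Lemma 1. A constant number of further layers decides validity and finds $r$. On valid instances, (8) gives $\det(u)=z_p-\rho t_p$, and Fact A applies.

We turn to (iii). Consider a first-layer node of the given perceptron. Its argument has the form

$$E=\alpha\cdot z+\sum_l\beta_l\cdot q_l+\gamma\cdot t+\chi(u,r),$$

with $\chi$ affine. At the instance $x(u,r,t)$, equations (7) and (8) give

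$$E=\lambda(u)+\eta(u,r)\cdot t+\chi(u,r),$$

where

$$\lambda(u)=\alpha\cdot v(u),\qquad\eta(u,r)=\rho\alpha+\gamma+\sum_lr_lM(u)^T\beta_l .$$

For fixed $r$ and $t$, every term of $E$ except $\lambda(u)$ is affine in $u$. We show that $\lambda(u)$ can be replaced by a constant.

*Choice of $r$.* Since $M(u)v(u)=e_1$,

$$\eta(u,r)\cdot v(u)=\sum_lr_l\big(2^l\lambda(u)+\beta_l\cdot e_1\big)+\gamma\cdot v(u).$$

Apply Lemma 4 to the numbers $\beta_l\cdot e_1$ and the set of all $\lambda(u)$. It gives a number $\lambda^*$ that depends only on the node. For each $u$, all but at most $3^{B/2}$ vectors $r$ satisfy

$$|\lambda(u)-\lambda^*|\le4\,|\eta(u,r)\cdot v(u)|\le4U\,\|\eta(u,r)\|_\infty.\tag{9}$$

There are at most $4^k$ pairs of a node and a vector $u$, and

$$4^k3^{B/2}=972^k<1024^k=2^B .$$

So we can fix one $r$ for which (9) holds for all these pairs.

*Choice of $t$.* For each first-layer node put

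$$\tilde E=\lambda^*+\eta(u,r)\cdot t+\chi(u,r).$$

Choose $t$ uniformly from $\{1,\dots,T\}^p$, where $T=4^k(8U+1)+1$. Fix a node and a vector $u$. If $\eta(u,r)=0$, then $E=\tilde E$ by (9). Otherwise, $\Theta(E)\ne\Theta(\tilde E)$ implies

$$|E|\le|E-\tilde E|\le4U\,\|\eta(u,r)\|_\infty .$$

Fix all coordinates of $t$ except one at which $\eta(u,r)$ has largest absolute value. At most $8U+1$ integer values of that coordinate satisfy this bound on $|E|$. So the probability of disagreement is at most $(8U+1)/T<4^{-k}$. Hence we can fix one $t$ with $\Theta(E)=\Theta(\tilde E)$ for all first-layer nodes and all $u$.

Now each $\tilde E$ is an affine function of $u$ alone. Replace the first layer by the nodes $\Theta(\tilde E)$, and keep all other layers. On input $u$ this perceptron returns $f(x(u,r,t))$, which contains $\det(u)$. $\square$

Note: the proof uses exactness only on integer instances with $k^{O(1)}$ bits. The difficulty therefore comes from presenting each number as a single input, and not from infinite precision.

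Note: part (iii) also holds when every node has skip connections from the inputs, as in [9], and then yields a determinant network of that type. The argument of a node now has an extra term, which depends on earlier nodes and takes at most $2^s$ values. Define $\lambda^*$ and $\tilde E$ for all nodes, multiply $T$ by $2^s$, and include these values in the union bound for $t$. Induction over the layers shows that all nodes agree.

## 4 The Depth Of Exact Multi-Layered Perceptrons

We first answer Question 1 without any assumption on determinants.

**Corollary 1** *Let $f$, $n$, $b$, $m$ and $s$ be as in Theorem 2, and write $w=w(f)$. Then $f$ has exact perceptrons with*

*(i) $m+O(\log n)$ layers and $s+((w+1)b)^{O(1)}$ nodes;*

*(ii) $m+O(j)$ layers and $s+((w+1)b)^{O(1)}\,n^{O(n^{1/j})}$ nodes, for every fixed integer $j\ge1$.*

**Proof**
Add a loop with label 1 at the sink in Fact B, and let $G$ be the matrix of labels. The determinant is an entry of $G^e$ for every $e\ge e_0$, where $e_0=O(n)$. The entries of all powers of $G$ have $(nb)^{O(1)}$ bits.

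Each entry of the $g$-th power of such a matrix is a sum of $n^{O(g)}$ products of $g$ entries. By Fact A, taking this power costs $O(1)$ layers and $b^{O(1)}n^{O(g)}$ nodes. For (i), take $g=2$ and repeat $\lceil\log e_0\rceil$ times. For (ii), take $g=\lceil e_0^{1/j}\rceil$ and repeat $j$ times. Now apply Theorem 2. $\square$

Next we consider polynomial size. A sequence of problems with $N\to\infty$ is *admissible* if $K$ and the height are bounded by a polynomial in $N$. For a function $d(N)\ge1$ we compare two properties of such a sequence.

- $(\mathrm R_d)$ There are exact perceptrons with $N^{O(1)}$ nodes and $O(d(N))$ layers.
- $(\mathrm B_d)$ The wall number is $N^{O(1)}$, and for every polynomial $b(N)$ the binary versions $f^{[b(N)]}$ have perceptrons with $N^{O(1)}$ nodes and $O(d(N))$ layers.

**Theorem 4** *Let $d$ be nondecreasing, with $d(N^2)=O(d(N))$. The following statements are equivalent.*

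*(i) For every admissible sequence of problems, $(\mathrm R_d)$ holds if and only if $(\mathrm B_d)$ holds.*

*(ii) $\mathrm{DET}_{n,n}$ has perceptrons with $n^{O(1)}$ nodes and $O(d(n))$ layers.*

**Proof**
By Lemma 1, $(\mathrm R_d)$ always implies $(\mathrm B_d)$.

Assume (ii) and $(\mathrm B_d)$. Choose a polynomial $b(N)$ that is large enough for Theorem 2. Bordering a matrix with an identity block reduces $\mathrm{DET}_{N+1,b}$ to $\mathrm{DET}_{b,b}$. The latter has perceptrons with $N^{O(1)}$ nodes and $O(d(b))=O(d(N))$ layers. So Theorem 2 gives $(\mathrm R_d)$.

Assume (i). The problems of Theorem 3 with $b=n$ form an admissible sequence that satisfies $(\mathrm B_d)$, and hence $(\mathrm R_d)$. Their exact perceptrons have $n^{O(1)}$ nodes, which is at most $2^{n^3}$ for large $n$. They have $O(d(n^{O(1)}))=O(d(n))$ layers. Theorem 3(iii) now gives (ii). $\square$

For $d=1$, statement (ii) says that the determinant is in non-uniform $\mathrm{TC}^0$. For $d=\log^jN$ with $j\ge1$, it is true by the proof of Corollary 1. Together with Example 1 this gives our final result.

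**Corollary 2**

*(i) For a constant number of layers, $(\mathrm R_1)$ and $(\mathrm B_1)$ are equivalent for all admissible sequences if and only if the integer determinant is in non-uniform $\mathrm{TC}^0$.*

*(ii) Let $j\ge1$. An admissible sequence has exact perceptrons of polynomial size with $O(\log^jN)$ layers if and only if its wall number is polynomial and its binary versions of polynomial precision are in non-uniform $\mathrm{TC}^j$. For linear 0-1 problems, the first condition says that the polytopes have polynomially many edge directions.*

The condition in (i) is not expected to hold. Path counts in an acyclic digraph are cofactors of the identity minus its adjacency matrix. So the condition would put all of nondeterministic logarithmic space into non-uniform $\mathrm{TC}^0$.

## Concluding Remarks

For problems of polynomial height we have obtained a design method in the sense of [14]. One finds hyperplanes that determine the solution, compares their values in the first layer, solves one least squares problem, and passes the resulting rational instance to any threshold circuit for the problem. Given a smallest set of hyperplanes and a best circuit, Lemma 1 shows that the result is optimal up to a polynomial in the size and $O(\log N)$ additional layers. Theorem 3 shows that, in the worst case and at polynomial size, these layers can be reduced only by finding shallower circuits for the determinant.

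Theorem 3 is a reduction and not an unconditional lower bound. By Theorem 4 this cannot be avoided without proving that the determinant lies outside non-uniform $\mathrm{TC}^0$.

Our hard problem has a fixed feasible set and affine costs, but it is not of the special form $c(y;x)=x\cdot y$ with $x$ ranging over all of $\mathbb R^K$. We leave open whether, for that form, polynomially many edge directions and membership in $\mathrm{TC}^0$ already give exact perceptrons of polynomial size with a constant number of layers.
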